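# How far products of clique inequalities can outperform the Lovász–Schrijver semidefinite operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Letchford, Rossi and Smriglio observed that the linear programming bound obtained by applying the $M(K,K)$ operator to the clique relaxation of the stable set problem sometimes beats semidefinite bounds. We determine how large this advantage can be. After $t$ rounds of $M(K,K)$, the supremum of the factor gained over the theta bound is exactly $2^t$. The supremum of the factor gained over $r$ rounds of the semidefinite operator $N_+$, also started from the clique relaxation, is exactly $(9/8)^t$ for every $r\ge t$. There are $n$-vertex graphs of bounded degree on which one round of $M(K,K)$ gives the stability number, while $\Omega(n)$ rounds of $N_+$ leave a gap of $9/8-\varepsilon$. If products of a larger fixed number of inequalities are allowed, a linear program of polynomial size beats $\Omega(n)$ rounds of $N_+$ by any prescribed factor, again on suitable graphs of bounded degree.

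**Keywords** Lovász–Schrijver operators · Stable set problem · Semidefinite programming · Integrality gaps

**Mathematics Subject Classification** 90C27 · 90C22

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. A set of vertices is *stable* if it spans no edge, and the *stability number* $\alpha(G)$ is the largest size of such a set. Upper bounds on $\alpha(G)$ usually come from linear programming (LP) or semidefinite programming (SDP). The basic SDP bound is the theta function of Lovász [19]. It can be strengthened by repeated use of the operator $N_+$ of Lovász and Schrijver [20].

Lovász and Schrijver also defined a purely linear operator, $M(K,K)$, which multiplies arbitrary pairs of valid inequalities. Giandomenico et al. [12] applied it to the clique and non-negativity inequalities. On several benchmark graphs, their bound was better than the theta bound and better than the values computed with $N_+$ in [5]. This raises two questions. By how much can the LP win? And does its advantage disappear after a few more rounds of $N_+$?

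We answer both questions. Write $\mu_t(G)$ for the bound after $t$ rounds of $M(K,K)$, each followed by projection, and $\nu_r(G)$ for the bound after $r$ rounds of $N_+$. Both procedures start from the clique relaxation. We prove the following.

- For every graph, $\theta\le 2^t\mu_t$ and $\nu_t\le(9/8)^t\mu_t$ (Theorem 1).
- For every $\varepsilon>0$ there are $c>0$ and arbitrarily large graphs of bounded degree with $\mu_1=\alpha$ and $\nu_r\ge(9/8-\varepsilon)\alpha$ for all $r\le cn$ (Theorem 3). Thus one round of $N_+$ always comes within a factor $9/8$ of the LP, and linearly many rounds guarantee nothing better.
- The factors $2^t$ and $(9/8)^t$ are best possible for every $t$. The second is approached even against $\Omega(n^{1/t})$ rounds of $N_+$ (Theorem 4). For $t\ge2$ these examples do not have bounded degree.
- For every large fixed $h$ there are graphs of bounded degree on which products of $h$ clique and non-negativity inequalities give $\alpha$ within a factor $1+\varepsilon$, while $\Omega(n)$ rounds of $N_+$ leave a gap of $\sqrt h/(10\log_2h)$ (Theorem 5). The LP has $O(n^h)$ constraints.

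The degree bounds, and the constants in $\Omega(\cdot)$ and $O(\cdot)$, depend on $\varepsilon$ and $h$.

All the examples come from one construction. It produces quadratic inequalities that the LP proves by counting over the whole graph, but that can fail in any small part of it. The operator $N_+$ passes only linear inequalities from one round to the next, and we show that this prevents it from making full use of the count.

Section 2 recalls the relaxations and the earlier comparisons. Section 3 gives the upper bounds. Section 4 contains the construction, and Sect. 5 derives the separations. Section 6 concludes.

## 2 Review of known results

### 2.1 Linear relaxations

We write $x(C)=\sum_{u\in C}x_u$, and $\Gamma(J)$ for the set of vertices with a neighbour in $J$. The polytope $\mathrm{STAB}(G)$ is the convex hull of the incidence vectors $\chi^J$ of stable sets. It lies in
$$\mathrm{QSTAB}(G)=\{x\ge0:\ x(C)\le1\text{ for every clique }C\}.$$

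A *lifting* of $x\in\mathbb R^V$ is a symmetric matrix $Y$, indexed by $\{0\}\cup V$, with $Y_{00}=1$ and $Y_{0u}=Y_{uu}=x_u$. We identify an affine function with its coefficient vector, so that $g^TYg'$ is the linearisation of the product $gg'$. An affine function is *valid* for a set if it is non-negative on that set.

For a compact convex set $K\subseteq[0,1]^V$, let $M(K,K)$ consist of the liftings with $g^TYg'\ge0$ for all $g,g'$ valid for $K$. Let $N(K,K)$ be the set of points that have such a lifting [20]. Define
$$L^0(G)=\mathrm{QSTAB}(G),\qquad L^{t+1}(G)=N(L^t(G),L^t(G)),$$
and let $\mu_t(G)$ be the maximum of $x(V)$ over $L^t(G)$. The relaxation studied in [12] is $L^1(G)$. As noted there, its liftings vanish on the edges of $G$, and hence so do those of all later rounds. It is proved in [12] that $L^1(G)$ satisfies all web and antiweb inequalities, as well as the cuts derived from the clique disjunctions of Balas et al. [4].

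One can also form longer products, in the spirit of Sherali and Adams [24]. Take all products of at most $h$ factors of the forms $x_u$ and $1-x(C)$, reduce them using $x_u^2=x_u$, replace each monomial by a variable, and require the results to be non-negative. We call the resulting bound $\pi_h(G)$. Thus $\pi_2=\mu_1$. For fixed $h$ and bounded degree, this LP has $O(n^h)$ constraints.

### 2.2 Semidefinite relaxations

The theta body $\mathrm{TH}(G)$ consists of the points with a positive semidefinite (psd) lifting that vanishes on the edges. It lies in $\mathrm{QSTAB}(G)$ [14], and maximising $x(V)$ over it gives $\theta(G)$.

Let $\mathrm{cone}(K)=\{\lambda(1,x):\lambda\ge0,\ x\in K\}$, and let $Y_u$ denote a column of $Y$. The set $N_+(K)$ consists of the points with a psd lifting such that
$$Y_u\in\mathrm{cone}(K),\qquad Y_0-Y_u\in\mathrm{cone}(K)\qquad(u\in V).$$
Equivalently, the products of $x_u$ and $1-x_u$ with valid functions have non-negative linearisations. Define
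$$R^0(G)=\mathrm{QSTAB}(G),\qquad R^{r+1}(G)=N_+(R^r(G)),$$
and let $\nu_r(G)$ be the maximum of $x(V)$ over $R^r(G)$. Both $L^t(G)$ and $R^r(G)$ form decreasing sequences of convex sets containing $\mathrm{STAB}(G)$ [20]. A lower bound on $\nu_r$ also holds when $N_+$ starts from the weaker edge relaxation.

Finally, let $\mathrm{TH}^\triangle(G)$ be obtained from $\mathrm{TH}(G)$ by one further requirement: on any three vertices, the lifting must be the moment matrix of some 0–1 random variables. This enforces all triangle inequalities. The corresponding bound $\theta^\triangle(G)$ is therefore at least as strong as those of Gruber and Rendl [15], of Dukanovic and Rendl [9], and of one round of $N_+$ on the edge relaxation [5]. Together with $\theta$, these are the SDP bounds used for comparison in [12].

### 2.3 Comparisons between hierarchies

Schoenebeck et al. [23] proved that a constant gap for vertex cover survives linearly many rounds of $N_+$. Their instances come from random parity equations, which are also hard for the Lasserre hierarchy [22], so they do not show an advantage for LP hierarchies. Au and Tunçel [2,3] constructed explicit graphs on which $N_+$ needs linearly many rounds to reach $\mathrm{STAB}(G)$ exactly. Cheung [7] computed Lasserre ranks of some polytopes whose $N_+$-rank is large.

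O'Donnell and Schramm [21] and Hopkins et al. [16] showed that Sherali–Adams relaxations of max-cut can certify bounds previously associated with spectral methods. In particular, [16] separates Sherali–Adams from the *linear* Lovász–Schrijver hierarchy. We know of no earlier result in which a polynomial-size lift-and-project LP for the stable set problem beats linearly many rounds of $N_+$ by a constant factor.

We borrow two ideas. The constant $1/8$ in Sect. 3 is the known error of the degree-two certificate for $x_1x_2\ge0$ on the unit square; see de Klerk and Laurent [8]. The method in Sect. 4.4, which maintains a small "closed" part of a sparse structure from round to round, follows the lower-bound arguments of [1,6,23].

## 3 Limits on the advantage of $M(K,K)$

### 3.1 An elementary result

The following lemma collects standard closure properties; compare [13,20].

**Lemma 1** *Let $J$ be stable, and let $Z\supseteq\Gamma(J)$ be disjoint from $J$. The map that sets the coordinates in $J$ to $1$ and those in $Z$ to $0$ sends each of $L^t(G)$ and $R^r(G)$ into itself. In particular, these sets are down-closed: if $x$ belongs to one of them and $0\le x'\le x$, then so does $x'$.*

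*Proof* The claim is clear for $\mathrm{QSTAB}(G)$. Let $T$ be the matrix of the map in homogeneous coordinates, and suppose that the map preserves $K$. If $Y$ is a lifting of $x$, then $TYT^T$ is a lifting of the image of $x$, and it is psd if $Y$ is. Composition with the map preserves validity for $K$, and it turns $x_u$ into $x_u$, $0$ or $1$. Hence the map preserves $N(K,K)$ and $N_+(K)$. Down-closedness follows from the case $J=\emptyset$ and convexity. □

It follows that every function valid for $L^t(G)$ is a non-negative combination of the variables and of a valid function $1-a^Tx$ with $0\le a\le1$. To check membership in $M(L^t,L^t)$, we need only multiply such functions.

### 3.2 Two inclusions

**Theorem 1** *For every graph $G$ and every $t\ge0$,*
$$2^{-t}\,\mathrm{QSTAB}(G)\subseteq L^t(G)\qquad\text{and}\qquad(8/9)^t\,R^t(G)\subseteq L^t(G).$$

*Proof* We use induction on $t$. Let $1-a^Tx$ and $1-b^Tx$ be valid for $L^t$, with $0\le a,b\le1$.

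For the first inclusion, take $x\in L^t$, and lift $x/2$ with $Y_{uv}=0$ for distinct $u,v\in V$. The three kinds of product have linearisations
$$Y_{uv},\qquad \tfrac12x_u(1-a_u),\qquad 1-\tfrac12a^Tx-\tfrac12b^Tx+\tfrac12\sum_ua_ub_ux_u .$$
All are non-negative, so $x/2\in L^{t+1}$.

For the second inclusion, put $s=(8/9)^t$, and take $x\in R^{t+1}$ with a corresponding lifting $Y$. Let $Y'$ be the lifting of $\frac89sx$ with $Y'_{uv}=\frac89s^2Y_{uv}$ for distinct $u,v\in V$.

If $x_u=0$, then $Y'_u=0$. Otherwise $Y_u=x_u(1,z)$, where $z\in R^t$, $z_u=1$, and $z$ vanishes on $\Gamma(u)$. Then $Y'_u$ is a multiple of $(1,z')$, where $z'$ is $sz$ with coordinate $u$ raised to $1$. By induction and Lemma 1, $z'\in L^t$. This settles all products in which one factor is a variable.

By induction, $g=1-sa^Tx$ and $g'=1-sb^Tx$ are valid for $R^t$. Since $1-g$ is a non-negative combination of variables, we have $g^TYg\le g(x)$, and likewise for $g'$. Put $\sigma=g(x)+g'(x)$. As $Y$ is psd,
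$$\sigma^2\le(g+g')^TY(g+g')\le\sigma+2g^TYg' .$$
So $g^TYg'\ge(\sigma^2-\sigma)/2\ge-1/8$. The linearisation of $(1-a^Tx)(1-b^Tx)$ at $Y'$ is therefore
$$\frac19+\frac89\Big(g^TYg'+s(1-s)\sum_ua_ub_ux_u\Big)\ge0 .\qquad\square$$

## 4 A family of graphs that is hard for $N_+$

Fix integers $h,k\ge2$. The elements of $[h]=\{1,\dots,h\}$ are called *types*. Fix a set $\mathcal A$ of *arcs* $(i,j)$ between distinct types, with at most one arc for each pair. Fix also a symmetric $h\times h$ matrix $P$ with diagonal $p$. We always assume:

**(A1)** $P$ is non-negative and $P-pp^T$ is positive definite. In particular, $0<p_i<1$.

In Sect. 4.4 we assume in addition:

**(A2)** $P_{ij}<p_i$ for all $i\ne j$, and $kP_{ij}<p_i$ for all $(i,j)\in\mathcal A$. An arc with $P_{ij}>0$ shares no type with any other arc.

The graph will contain many groups of $h$ cliques, one of each type. We arrange for $N_+$ to accept $P$ as the second-moment matrix of the clique sums in each group, up to a small scaling.

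Throughout, $D$ is a sufficiently large integer and $q=D^4$. In this section, constants in $O(\cdot)$ depend only on $h$, $k$ and $P$.

### 4.1 A sparse block system

Consider a set $U$ of $m$ *points* and a family of $k$-subsets of $U$, called *blocks*. For $S\subseteq U$, put
$$\mathrm{exc}(S)=\sum_{\text{blocks }e}\max\{|e\cap S|-1,0\}.$$

**Lemma 2** *For some $\delta=\delta(k,D)>0$ and infinitely many $m$, there is a block system with the following properties. Two distinct blocks share at most one point. The blocks split into $D$ classes, each of which partitions $U$. Finally, $\mathrm{exc}(S)\le2|S|$ whenever $|S|\le\delta m$.*

*Proof* Let $U=[k]^D\times[s]$. For each axis-parallel line $l$ of $[k]^D$ and each $v\in l$, choose an independent uniform permutation $\sigma_{l,v}$ of $[s]$. The blocks are the sets $\{(v,\sigma_{l,v}(a)):v\in l\}$ for $a\in[s]$. The first two properties are inherited from the lines.

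Fix a set $S$ of size $j\le s/2$, and reveal one at a time the blocks in its $Dj$ incidences. Then $\mathrm{exc}(S)$ counts the steps that reveal a block already seen. Each step does so with conditional probability at most $2Dj/s$. So the probability that some $j$-set has excess at least $2j$ is at most
$$\binom{k^Ds}{j}\binom{Dj}{2j}\Big(\frac{2Dj}{s}\Big)^{2j}\le\Big(\frac{\mathrm e^3D^4k^Dj}{s}\Big)^j .$$
For small $\delta$, this is at most $3^{-j}$ for all $1\le j\le\delta m$. These probabilities sum to less than $1$. □

Fix such a system. Two distinct points are *adjacent* if they lie in a common block, and distances between points refer to this adjacency. Let $B$ be its adjacency matrix. For blocks $e,f$, put $\beta(e,f)=\sum_{v\in e,\,v'\in f}B_{vv'}\le k^2$. Each block meets exactly $d=1+k(D-1)\le kD$ blocks, including itself.

### 4.2 The graphs

A vertex of $G$ is a triple $(e,i,b)$. Here $e$ is a block, $i$ is a type, and $b$ assigns a *label* in $[q]$ to every block that meets $e$. Distinct vertices $(e,i,b)$ and $(f,j,c)$ are adjacent if one of the following holds, possibly after exchanging their roles:

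- (E1) $e=f$;
- (E2) $e$ meets $f$, and $i=j$;
- (E3) $e$ meets $f$, $(i,j)\in\mathcal A$, and $c(e)\ne b(e)$;
- (E4) $i=j$, and $b(g)=c(g)$ for some block $g$ meeting both $e$ and $f$.

The blocks of adjacent vertices are at distance at most $1$. So the degree of $G$ is bounded independently of $m$, while $n=hq^dDm/k$ is proportional to $m$.

Let $V_i$ be the set of vertices of type $i$. For a point $v$, let $A^i_v$ consist of the vertices of type $i$ whose block contains $v$. This is a clique by (E2). For $u=(e,i,b)$ and $(i,j)\in\mathcal A$, let
$$C^j_u=\{(f,j,c):\ f\ne e,\ f\text{ meets }e,\ c(e)=b(e)\}.$$
This is a clique by (E4). We write $\equiv$ for equality of polynomials up to a linear combination of the monomials $x_ux_{u'}$ with $uu'\in E$.

**Lemma 3** *(a) We have $\sum_vx(A^i_v)=k\,x(V_i)$. For every arc $(i,j)$,*
$$\sum_{v\in U}x(A^i_v)\,x(A^j_v)\equiv\sum_{u\in V_i}x_u\,x(C^j_u).\tag{1}$$
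*(b) If $I\subseteq[h]$ spans no arc, then $G$ has a stable set with $m/k$ vertices of each type in $I$.*

*Proof* (a) The first identity holds because each block has $k$ points. On the left of (1), the pair $u=(e,i,b)$, $u'=(f,j,c)$ occurs $|e\cap f|$ times. If $e$ meets $f$, then $u,u'$ are non-adjacent exactly when $u'\in C^j_u$, and in that case $|e\cap f|=1$.

(b) Since $q>(kD)^2$, we can colour the blocks with colours in $[q]$ so that distinct blocks meeting a common block have different colours. For each $i\in I$ and each block $e$ in the $i$th class, take the vertex $(e,i,b)$ with $b$ constantly equal to the colour of $e$. None of (E1)–(E4) applies to two of these vertices. □

By (1), products of variables with clique inequalities show that the average of $x(A^i_v)x(A^j_v)$ over $v$ is at most $1/k$ times the average of $x(A^i_v)$. This is the global count mentioned in the introduction. At a single point $v$, a stable set can meet all $h$ cliques.

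### 4.3 A positive semidefinite lifting

Put $\kappa=1/(Dq^d)$, and let $\bar x_u=p_i\kappa$ for $u\in V_i$. Then
$$\bar x(A^i_v)=p_i,\qquad \bar x(V_i)=p_im/k.\tag{2}$$

Put $a_{ij}=P_{ij}/(p_ip_j)$ for $i\ne j$, and $a_{ii}=0$. Let $W_{ij}=\sqrt{p_ip_j}\,(a_{ij}-1)$. The matrix $I+W$ is a diagonal rescaling of $P-pp^T$. So by (A1) we can fix $\gamma\in(0,1)$ with $W\succeq-\gamma I$.

For $u=(e,i,b)$ and $u'=(f,j,c)$, define $\rho(u,u')=0$ if $u,u'$ are equal or adjacent. Otherwise define
$$\rho(u,u')=\begin{cases}
q\,a_{ij}&\text{if $e$ meets $f$ and an arc joins $i$ and $j$},\\
a_{ij}&\text{if $e$ meets $f$ and no arc joins $i$ and $j$},\\
1+\gamma\beta(e,f)/(Dp_i)&\text{if $e\cap f=\emptyset$ and $i=j$},\\
1&\text{if $e\cap f=\emptyset$ and $i\ne j$}.
\end{cases}$$
Note that $\rho(u,u')=1$ whenever $e$ and $f$ are at distance more than $1$. For $0\le x\le\bar x$, let $Y(x)$ be the lifting of $x$ with entries $x_ux_{u'}\rho(u,u')$ for $u\ne u'$. It vanishes on the edges. For large $D$ we have
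$$x_u\le\tfrac13,\qquad x_u\,\rho(u,u')\le\tfrac12 .\tag{3}$$

**Lemma 4** *Assume (A1), and let $D$ be large. For every $0\le x\le\bar x$, the matrix $Y(x)$ is psd and $x\in\mathrm{TH}^\triangle(G)$.*

*Proof* Let $\Sigma$ be the identity plus the matrix with entries $\sqrt{\bar x_u\bar x_{u'}}\,(\rho(u,u')-1)$, and let $\Lambda=\mathrm{diag}(\sqrt{x_u/\bar x_u})$. The Schur complement of the entry $Y_{00}$ in $Y(x)$ is
$$\mathrm{diag}(x)^{1/2}\,(I-\Lambda^2+\Lambda\Sigma\Lambda)\,\mathrm{diag}(x)^{1/2}.$$
So for the first claim it suffices to prove $\Sigma\succeq0$.

Let $\Phi$ have rows indexed by the pairs $(e,b)$ and columns indexed by the points, with entry $\sqrt\kappa$ if $v\in e$ and $0$ otherwise. Then $\Phi^T\Phi=I+B/D$. With $\Pi=\Phi\Phi^T$, this gives $\Phi B\Phi^T/D=\Pi^2-\Pi$. Define
$$\Sigma_0=I+W\otimes\Pi+\frac\gamma D\,I_h\otimes\Phi B\Phi^T .$$
Since $W\succeq-\gamma I$, $\Pi\succeq0$ and $2\Pi-\Pi^2\preceq I$, we have
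$$\Sigma_0\succeq I-\gamma\,I_h\otimes(2\Pi-\Pi^2)\succeq(1-\gamma)I .$$

We show that $\|\Sigma-\Sigma_0\|=O(D^{-1/2})$. In position $(u,u')$, the matrices $\Sigma-I$ and $\Sigma_0-I$ have the entries
$$\kappa\sqrt{p_ip_j}\,(\rho(u,u')-1)\qquad\text{and}\qquad\kappa\big(W_{ij}|e\cap f|+\mathbf 1[i=j]\,\gamma\beta(e,f)/D\big).$$
These agree except in four cases.

1. The blocks are equal. The difference is $O(\kappa)$, in $hq^d$ positions per row.
2. The blocks are distinct and meet, and $i=j$. The difference is $O(\kappa/D)$, in at most $kDq^d$ positions per row.
3. The blocks are disjoint and (E4) holds. The difference is $O(\kappa)$, in at most $(kD)^2q^{d-1}$ positions per row.
4. The blocks are distinct and meet, and an arc joins $i$ and $j$.

The first three cases form a symmetric matrix with absolute row sums $O(1/D)$, and hence with norm $O(1/D)$.

In the fourth case, fix an arc $(i,j)$, and let $F$ be the corresponding $V_i\times V_j$ matrix of differences. For distinct intersecting blocks $e,f$, its $(e,f)$ submatrix is $\sqrt{p_ip_j}\,a_{ij}D^{-1}Z_{ef}$, where
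$$Z_{ef}(b,c)=q^{-d}\big(q\,\mathbf 1[c(e)=b(e)]-1\big).$$
The absolute row and column sums of $Z_{ef}$ are at most $2$, so $\|Z_{ef}\|\le2$. Also $Z_{ef}Z_{e'f}^T=0$ for $e\ne e'$, because $c(e)$ and $c(e')$ are independent when $c$ is uniform. Therefore $FF^T$ is block diagonal, and each diagonal block has norm at most $kD\cdot O(D^{-2})$. So $\|F\|=O(D^{-1/2})$. This proves $\Sigma\succeq0$ for large $D$.

Finally, take any three vertices and define a random subset of them as follows. Each pair $\{u,u'\}$ has probability $Y_{uu'}$. Each singleton $\{u\}$ has probability $x_u$ minus the probabilities of the two pairs containing $u$. The empty set has the remaining probability. By (3) all these numbers are non-negative, so $x\in\mathrm{TH}^\triangle(G)$. □

### 4.4 Surviving linearly many rounds

Now assume (A2) as well. Fix $\eta>0$ so small that the numbers $p_i$, the ratios $P_{ij}/p_i$ for $i\ne j$, and the ratios $kP_{ij}/p_i$ for $(i,j)\in\mathcal A$ are all at most $1-3\eta$. We take $D$ large in terms of $\eta$ too.

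Call $S\subseteq U$ *closed* if every point outside $S$ lies in at most two blocks that meet $S$. Let $V(S)$ be the set of vertices whose blocks meet $S$. For closed $S$ and $u\notin V(S)$, put
$$\omega_u(S)=\bar x(\Gamma(u)\cap V(S)).$$
At most $2k$ blocks meet both $S$ and the block of $u$, and each carries $\bar x$-weight at most $h/D$. All other neighbours of $u$ in $V(S)$ arise from (E4), and their total weight is at most $(kD)^2/(Dq)$. Hence $\omega_u(S)=O(1/D)$, and we may assume $\omega_u(S)\le\eta$. Define
$$x^S_u=\begin{cases}0&\text{if }u\in V(S),\\[2pt] \dfrac{1-\eta}{1-\omega_u(S)}\,\bar x_u&\text{otherwise.}\end{cases}$$
Then $0\le x^S\le\bar x$ and $x^\emptyset=(1-\eta)\bar x$.

For the next two lemmas, fix a closed set $S$ and a vertex $u=(e,i,b)\notin V(S)$. Fix also a closed set $S'\supseteq S$, with $|S'|\le\delta m$, that contains all points within distance $3$ of $e$. Write $x=x^S$, and define vectors $z^1,z^0$ by $z^1_u=z^0_u=0$ and
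$$z^1_{u'}=x_{u'}\,\rho(u,u'),\qquad z^0_{u'}=x_{u'}\,\frac{1-x_u\rho(u,u')}{1-x_u}\qquad(u'\ne u).$$
Both are non-negative by (3), and both vanish on $V(S)$. The columns of $Y=Y(x)$ satisfy
$$Y_u=x_u\,(1,\ z^1+\chi^{\{u\}}),\qquad Y_0-Y_u=(1-x_u)\,(1,\ z^0).\tag{4}$$
Below, restricting a vector to a set means setting its other coordinates to zero.

**Lemma 5** *The restrictions of $z^0$ and $z^1$ to $V(S')$ lie in $\mathrm{STAB}(G)$.*

*Proof* *Step 1: upper bounds on the vectors.* If an arc with $P_{ij}>0$ joins $i$ to a type $j$, call $j$ the *partner* of $i$. By (A2) there is at most one partner, and it lies on no other arc.

Let $\zeta^*$ be the constant vector $\kappa$. For each point $o\in e$, define a vector $\zeta^o$ as follows. It equals $\kappa$ at $(f,j,c)$ if $f\cap e=\emptyset$. If $f$ meets $e$, its value is given by the first applicable line of
$$\begin{cases}
0&\text{if $f=e$ or $j=i$},\\
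q\kappa\,\mathbf 1[o\in f,\ c(e)=b(e)]&\text{if $j$ is the partner and $(i,j)\in\mathcal A$},\\
q\kappa\,\mathbf 1[c(f)=b(f)]&\text{if $j$ is the partner and $(j,i)\in\mathcal A$},\\
\kappa&\text{otherwise.}
\end{cases}$$
We claim that
$$z^0\le(1-2\eta)\,\zeta^*,\qquad z^1\le(1-2\eta)\,\frac1k\sum_{o\in e}\zeta^o .$$
The first bound follows from $z^0\le\bar x/(1-\kappa)$. For the second, we have $\rho\le1+O(1/D)$ on blocks disjoint from $e$. On blocks meeting $e$, we use $p_ja_{ij}=P_{ij}/p_i$ and the choice of $\eta$. In the second line above, averaging over $o$ loses a factor $k$, and this is covered by $kP_{ij}/p_i\le1-3\eta$.

Since $\mathrm{STAB}(G)$ is convex and down-closed, it remains to prove the following. If $\zeta$ is $\zeta^*$ or one of the $\zeta^o$, then the restriction of $(1-2\eta)\zeta$ to $V(S')\setminus V(S)$ lies in $\mathrm{STAB}(G)$.

*Step 2: an ordering of the points.* For any non-empty $X\subseteq S'$, the sum of $|f\cap X|$ over the blocks with $|f\cap X|\ge2$ is at most $2\,\mathrm{exc}(X)\le4|X|$. So some point of $X$ lies in at most four such blocks. By repeatedly placing such a point last, we order $S'\setminus(S\cup e)$ so that each point lies in at most four blocks containing an earlier point.

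Put the points of $e$ at the front. This gives an ordering $v_1,v_2,\dots$ of $S'\setminus S$ in which each point lies in at most $k+4$ blocks containing an earlier point. Let *layer* $l$ consist of the vertices of $V(S')\setminus V(S)$ whose block contains $v_l$ and no earlier point.

*Step 3: a single layer.* Choose distinct blocks $f_1,\dots,f_h$ through $v_l$ uniformly at random. Independently, give every block a uniform label, and let $c_j$ be the restriction of this labelling to the blocks meeting $f_j$. The $h$ vertices $(f_j,j,c_j)$ form a stable set. Every vertex whose block contains $v_l$ belongs to it with probability $\kappa$.

If $\zeta=\zeta^*$ or $v_l\notin e$, then $\zeta$ equals $\kappa$ on layer $l$, and this random set suffices. Otherwise, discard the vertex of type $i$. If $i$ has a partner $j$, also overwrite one label: set $c_j(e)=b(e)$ when $(i,j)\in\mathcal A$, and set $c_j(f_j)=b(f_j)$ when $(j,i)\in\mathcal A$. The set remains stable, since $j$ lies on no other arc. Each vertex of type $j$ whose block contains $v_l$, and which has the prescribed label, now has probability $q\kappa$.

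In all cases the probabilities dominate $\zeta$ on layer $l$. By down-closedness, there is a random stable subset $J_l$ of layer $l$ whose marginals are exactly $\zeta$.

*Step 4: combining the layers.* Choose the sets $J_l$ independently. Delete every vertex that has a neighbour in one of the originally chosen sets of smaller index. The remaining vertices form a stable set.

Let $u'=(f,j,c)$ lie in layer $l$, with $\zeta_{u'}>0$. Given $u'\in J_l$, its deletion probability is at most the $\zeta$-weight of its neighbours in earlier layers. We bound this weight in two parts.

Each point of $f$ is either outside $S'$ or equal to some $v_{l'}$ with $l'\ge l$. So at most $k(k+4)$ blocks of earlier layers meet $f$. Each carries $\zeta$-weight at most $h/D$.

Any other neighbour has the form $(f',j,c')$, where $f'\cap f=\emptyset$ and $c'(g)=c(g)$ for some block $g$ meeting both $f$ and $f'$. There are at most $(kD)^2$ pairs $(g,f')$. Each pair contributes weight at most $1/(Dq)$, unless $\zeta$ is non-zero on the vertices $(f',j,\cdot)$ and prescribes their label at $g$. This exception cannot occur:

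- If $(j,i)\in\mathcal A$, it requires $g=f'$, but $f'$ does not meet $f$.
- If $(i,j)\in\mathcal A$, it requires $g=e$ and $o\in f'$. Then $f$ meets $e$, and $\zeta_{u'}>0$ forces $o\in f$. This contradicts $f\cap f'=\emptyset$.

So the deletion probability is $O(1/D)$, which is at most $2\eta$ for large $D$. □

**Lemma 6** *If $x^{S'}\in R^r(G)$, then $Y_u$ and $Y_0-Y_u$ lie in $\mathrm{cone}(R^r(G))$.*

*Proof* Let $z$ be $z^0$ or $z^1$. If $z_{u'}\ne x_{u'}$, then the block of $u'$ is within distance $1$ of $e$. The blocks of its neighbours are then within distance $3$ of $e$. Thus $z$ agrees with $x$ at every vertex outside $V(S')$, and at every neighbour of such a vertex.

By Lemma 5 there is a random stable set $J\subseteq V(S')\setminus V(S)$ with marginals $z$ on $V(S')$. In $x^{S'}$, set the coordinates in $J$ to $1$ and those in $\Gamma(J)$ to $0$. Let $z'$ be the expectation of the result. By Lemma 1 and convexity, $z'\in R^r(G)$. On $V(S')$ we have $z'=z$.

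For $u'\notin V(S')$, put $\omega=\omega_{u'}(S)$ and $\Delta=\omega_{u'}(S')-\omega$. Since $z=x\le\bar x$ on $\Gamma(u')$, the probability that $u'\in\Gamma(J)$ is at most $\Delta$. Hence
$$z'_{u'}\ge(1-\Delta)\,\frac{(1-\eta)\bar x_{u'}}{1-\omega-\Delta}\ge\frac{(1-\eta)\bar x_{u'}}{1-\omega}=z_{u'} .$$
So $z\le z'$, and $z\in R^r(G)$.

Finally, $z^1$ vanishes on $\Gamma(u)$, so Lemma 1 gives $z^1+\chi^{\{u\}}\in R^r(G)$. The result follows from (4). □

**Theorem 2** *Assume (A1) and (A2). For every sufficiently small $\eta>0$ and every sufficiently large $D$, there is $c>0$ such that all sufficiently large graphs $G$ of Sect. 4.2 satisfy $(1-\eta)\bar x\in R^r(G)$ for all $r\le cn$.*

*Proof* At most $\tau=k(kD)^3$ points lie within distance $3$ of a block. Put $\varphi(S)=3|S|-\mathrm{exc}(S)$. We prove by induction on $r$ that $x^S\in R^r(G)$ for every closed $S$ with
$$|S|\le\varphi(S)\le\delta m-1-3\tau r.\tag{5}$$
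For $r=0$, this follows from Lemma 4 and $\mathrm{TH}(G)\subseteq\mathrm{QSTAB}(G)$.

Suppose that $S$ satisfies (5) with $r+1$ in place of $r$. The lifting $Y=Y(x^S)$ is psd by Lemma 4. If $u\in V(S)$, then $Y_u=0$ and $Y_0-Y_u=(1,x^S)$, and the latter lies in $\mathrm{cone}(R^r(G))$ by induction.

If $u\notin V(S)$, add to $S$, one at a time, the points within distance $3$ of the block of $u$. Each addition raises $\varphi$ by at most $3$. Then, while the current set is not closed, add an outside point that lies in at least three blocks meeting it. Such an addition does not raise $\varphi$. So $\varphi\le\delta m-1-3\tau r$ throughout.

The size of the current set also stays at most its value of $\varphi$. Indeed, if this holds before an addition, then the new set has at most $\delta m$ points, and Lemma 2 shows that it holds afterwards.

The process therefore ends in a closed set $S'$ satisfying (5). By induction $x^{S'}\in R^r(G)$, and Lemma 6 applies. Hence $x^S\in R^{r+1}(G)$.

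Now take $S=\emptyset$, and recall that $n$ is proportional to $m$. □

## 5 Separations

### 5.1 Substitution

Given a graph $G$ and graphs $H_a$ for $a\in V(G)$, let $G'$ be obtained by replacing each vertex $a$ by $H_a$, and joining $H_a$ completely to $H_b$ whenever $ab\in E(G)$. For vectors $x$ on $G$ and $y^a$ on $H_a$, let $x*y$ be the vector on $G'$ with entries $x_ay^a_i$.

**Lemma 7** *If $x\in R^r(G)$ and $y^a\in R^r(H_a)$ for all $a$, then $x*y\in R^r(G')$. The same holds with $\mathrm{TH}^\triangle$ in place of $R^r$.*

*Proof* A clique of $G'$ is a union of cliques of the graphs $H_a$, with $a$ ranging over a clique of $G$. This proves the case $r=0$.

Given psd liftings $Y$ and $Y^a$, define a lifting $Z$ of $x*y$ by
$$Z_{(a,i),(b,j)}=Y_{ab}\,y^a_iy^b_j\quad(a\ne b),\qquad Z_{(a,i),(a,j)}=x_aY^a_{ij}.$$
Let $T$ be the linear map $(x_0,x)\mapsto(x_0,x*y)$. Then $Z$ is $TYT^T$ plus a block-diagonal matrix with the psd blocks $x_a(Y^a_{ij}-y^a_iy^a_j)_{ij}$. So $Z$ is psd.

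For the induction step on $r$, fix $(a,i)$. Let $x^1,x^0$ be the points obtained by normalising $Y_a$ and $Y_0-Y_a$. Let $y^{(1)},y^{(0)}$ be the family $y$ with $y^a$ replaced by the normalisations of $Y^a_i$ and $Y^a_0-Y^a_i$, respectively. Omitting terms with coefficient zero, we have
$$Z_{(a,i)}=x_ay^a_i\,(1,\ x^1*y^{(1)}),$$
$$Z_0-Z_{(a,i)}=(1-x_a)\,(1,\ x^0*y)+x_a(1-y^a_i)\,(1,\ x^1*y^{(0)}).$$
Both lie in $\mathrm{cone}(R^{r-1}(G'))$ by induction.

For $\mathrm{TH}^\triangle$, note that $Z$ vanishes on the edges. Given three vertices of $G'$, choose 0–1 variables $\xi_a$ representing $Y$ on the relevant vertices of $G$. Independently for each $a$, choose variables $\xi^a_i$ representing $Y^a$. The products $\xi_a\xi^a_i$ represent $Z$. □

### 5.2 One round

Call a graph *certified* if $\alpha(G)-x(V)$ is, up to edge monomials, a non-negative combination of products $(1-x(C))(1-x(C'))$ and $x_u(1-x(C))$, where $C,C'$ are cliques. A certified graph has $\mu_1(G)=\alpha(G)$.

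**Theorem 3** *For every $\varepsilon>0$ there are constants $c>0$ and $\Delta$ such that:*

*(a) there are arbitrarily large certified graphs of maximum degree at most $\Delta$ with $\nu_r\ge(9/8-\varepsilon)\alpha$ for all $r\le cn$;*

*(b) there are arbitrarily large certified graphs of maximum degree at most $\Delta$ with $\theta^\triangle\ge(2-\varepsilon)\alpha$.*

*Proof* Use the construction with $h=2$, the single arc $(1,2)$, and $p_1=p_2=p$. Give weight $w_u=k-1$ to the vertices of type $1$, and weight $w_u=k$ to those of type $2$. By Lemma 3(a),
$$\sum_{v\in U}\big(1-x(A^1_v)\big)\big(1-x(A^2_v)\big)+\sum_{u\in V_1}x_u\big(1-x(C^2_u)\big)\equiv m-w^Tx.\tag{6}$$
So no stable set has weight more than $m$. Lemma 3(b), with $I=\{2\}$, gives one of weight exactly $m$. By (2),
$$w^T\bar x=(2-1/k)\,p\,m .$$

For (a), take $k=2$, $p<3/4$ and $P_{12}=2p^2/3$. The matrix $P-pp^T$ has diagonal entries $p(1-p)$ and off-diagonal entries $-p^2/3$, so it is positive definite. Also $2P_{12}<p$. Thus (A1) and (A2) hold. By Theorem 2, a point of weight $\frac32(1-\eta)pm$ survives linearly many rounds. This weight tends to $\frac98m$ as $p\to3/4$ and $\eta\to0$.

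For (b), take $k$ large, $p$ close to $1$, and $P_{12}=p^2$. Then (A1) holds. By Lemma 4, $\bar x\in\mathrm{TH}^\triangle(G)$, and its weight is at least $(2-\varepsilon)m$.

To remove the weights, substitute an edgeless graph on $w_u$ vertices for each vertex $u$. The new graph has stability number $m$, and its order and maximum degree grow by a factor of at most $k$. Lemma 7, with all-ones vectors $y^u$, preserves both lower bounds.

In (6), replace each $x_u$ by the average of the variables of its copies. Each factor $1-x(C)$ becomes an average of such factors for cliques of the new graph. Expanding the products shows that the new graph is certified. □

### 5.3 Several rounds

Let $G^0$ be a single vertex, and let $G^{t+1}$ be obtained by substituting $G^t$ for every vertex of $G$.

**Lemma 8** *If $G$ is certified, then $\mu_t(G^t)=\alpha(G^t)=\alpha(G)^t$.*

*Proof* Write $\alpha=\alpha(G)$. Products of stable sets give $\alpha(G^t)\ge\alpha^t$. For the upper bound we prove a stronger statement by induction. If a graph $F$ contains disjoint copies $H_1,\dots,H_s$ of $G^t$ that are pairwise completely joined, then $\sum_lx(H_l)\le\alpha^t$ holds on $L^t(F)$. For $t=0$ this is a clique inequality.

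Suppose the $H_l$ are copies of $G^{t+1}$. Let $H_{l,a}$ be the copy of $G^t$ that replaces $a\in V(G)$ in $H_l$, and put $\xi_a=\alpha^{-t}\sum_lx(H_{l,a})$. By induction, $1-\xi(C)$ is valid for $L^t(F)$ for every clique $C$ of $G$. Each $\xi_a$ is valid too. If $ab\in E(G)$, then $\xi_a\xi_b$ involves only edge monomials of $F$.

Substituting $\xi$ into the certificate of $G$ therefore shows that $\alpha-\sum_a\xi_a$ is valid for $L^{t+1}(F)$, as required. □

**Theorem 4** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for every $t\ge1$:*

*(a) there are arbitrarily large graphs with $\mu_t=\alpha$ and $\nu_r\ge(9/8-\varepsilon)^t\alpha$ for all $r\le cn^{1/t}$;*

*(b) there are arbitrarily large graphs with $\mu_t=\alpha$ and $\theta^\triangle\ge(2-\varepsilon)^t\alpha$.*

*Proof* Take $G^t$, with $G$ from Theorem 3. It has $|V(G)|^t$ vertices. Apply Lemma 8, and apply Lemma 7 repeatedly. □

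Together with Theorem 1, this gives the exact constants.

**Corollary 1** *For all $r\ge t\ge1$,*
$$\sup_G\frac{\nu_r(G)}{\mu_t(G)}=\Big(\frac98\Big)^t,\qquad\sup_G\frac{\theta^\triangle(G)}{\mu_t(G)}=\sup_G\frac{\theta(G)}{\mu_t(G)}=2^t .$$

### 5.4 Longer products

Theorem 4 gives arbitrarily large gaps, but it gives up bounded degree and the linear number of rounds. Both can be kept if the LP uses longer products without intermediate projection.

**Theorem 5** *For every sufficiently large $h$ and every $\varepsilon>0$, there are constants $c>0$ and $\Delta$, and arbitrarily large graphs $G$ of maximum degree at most $\Delta$, such that*
$$\pi_h(G)\le(1+\varepsilon)\,\alpha(G)\qquad\text{and}\qquad\nu_r(G)\ge\frac{\sqrt h}{10\log_2h}\,\alpha(G)\quad\text{for all }r\le cn .$$

*Proof* We may assume $\varepsilon\le1/9$. For a graph $H$ on $[h]$, let $Q$ have entries $0$ on the diagonal, $-1$ on edges and $+1$ on non-edges. For large $h$, a uniformly random $H$ satisfies $\alpha(H)\le2\log_2h$ and $\|Q\|\le3\sqrt h$ with high probability. The first bound is the usual first-moment estimate, and the second follows from [11]. Fix such an $H$, and orient its edges arbitrarily to obtain $\mathcal A$.

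We use the standard semidefinite solution for a random graph; compare [10,17]. Put $p_i=p=1/(4\sqrt h)$, and let $P_{ij}$ be $0$ on edges and $2p^2$ on non-edges. The matrix in (A1) is $p(1-p)I+p^2Q$, which is positive definite. Condition (A2) holds for every $k$, since $P$ vanishes on the arcs and $2p^2<p$. Take $k\ge h^2/\varepsilon$. Theorem 2, with $\eta\le\varepsilon$, and (2) give
$$\nu_r(G)\ge(1-\varepsilon)\,\frac{\sqrt h}4\cdot\frac mk\qquad(r\le cn).\tag{7}$$

The multilinear polynomial
$$\alpha(H)-\sum_iz_i+\sum_{(i,j)\in\mathcal A}z_iz_j$$
is non-negative on $\{0,1\}^h$. It is therefore a non-negative combination of the products $\prod_{i\in I}z_i\prod_{i\notin I}(1-z_i)$. Substitute $z_i=x(A^i_v)$, sum over $v$, and use Lemma 3(a). This shows that the LP defining $\pi_h$ implies the linearisation of
$$k\,x(V)\le\alpha(H)\,m+\sum_{(i,j)\in\mathcal A}\ \sum_{u\in V_i}x_u\,x(C^j_u).$$
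The products $x_u(1-x(C^j_u))$ bound each inner sum by $x(V_i)$. The clique inequalities for the sets $A^i_v$ give $x(V_i)\le m/k$. Together with Lemma 3(b), we obtain
$$\alpha(H)\frac mk\le\alpha(G)\le\pi_h(G)\le\Big(\alpha(H)+\frac{h^2}k\Big)\frac mk\le(1+\varepsilon)\,\alpha(H)\frac mk .$$
This proves the first claim. The second follows from (7), since $(1-\varepsilon)/(1+\varepsilon)\ge4/5$. □

Each constraint of this LP involves at most $h(\Delta+1)$ vertices and is valid for stable sets. So a constant level of the Sherali–Adams hierarchy on the edge relaxation is at least as strong, and hence so is a constant level of the Lasserre hierarchy [18]. Theorem 5 therefore separates constant levels of both hierarchies from linearly many rounds of $N_+$, by an arbitrarily large factor.

## 6 Conclusions

The advantage of $M(K,K)$ observed in [12] has sharp limits. One round can gain a factor arbitrarily close to $2$ over the SDP bounds considered there, and a factor arbitrarily close to $9/8$ over $N_+$ applied to the clique relaxation. It can never gain more. The second advantage can persist for linearly many rounds of $N_+$, on graphs for which the LP has only $O(n^2)$ constraints. With longer products, the advantage is unbounded.

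These are worst-case results. The degrees in the construction are very large constants, and we make no claim about the size of the gain on benchmark graphs. We also do not know the best factor in Theorem 5 as a function of $h$, or whether the exponent $1/t$ in Theorem 4 can be improved.
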